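\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newenvironment{proofof}[1]{\medskip\noindent{\bf Proof of #1:}}{\qed\medskip}
\renewcommand{\labelenumi}{\roman{enumi})}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\sA}{\mathcal{A}}
\newcommand{\sB}{\mathcal{B}}
\newcommand{\sL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\intd}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spann}{span}

\title{A finite-dimensional proof of Steinwart's nuclearity condition
for Gaussian sample paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
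Steinwart proved that if the paths of a Gaussian process lie with positive
probability in a reproducing kernel Hilbert space (RKHS) with a square
integrable envelope, then the RKHS of the covariance function is mapped into
$L_2$ by a nuclear operator. We give a one-page proof of this theorem in full
generality, together with a bound on the nuclear norm. The proof pairs finitely
many values of the process with the white noise that generates them. It uses
neither the Driscoll--Luki\'c--Beder theorem nor any other result on Gaussian
measures in infinite dimensions. The same finite-dimensional inequality also
gives the threshold for processes of Sobolev type.
\end{abstract}

\textbf{Mathematics Subject Classification (2020).} Primary 60G15, 60G17;
Secondary 46E22, 47B10.

\section{Introduction}\label{sec:intro}

Let $X=(X_t)_{t\in T}$ be a centered Gaussian process and let $H_X$ be the
reproducing kernel Hilbert space (RKHS) of its covariance function. Unless $H_X$
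is finite dimensional, it is too small to contain the paths $X_\bullet$, and so
one looks for a larger RKHS $H$ that does. Building on work of Driscoll
\cite{Dr73} and Fortet, Luki\'c and Beder \cite[Theorem 7.4]{LuBe01} determined
which spaces qualify: if $H_X\subset H$ and this embedding is Hilbert--Schmidt,
then some version of $X$ has almost all of its paths in $H$, and otherwise every
version has almost all of its paths outside $H$.

For some processes no space qualifies. An early result of this kind is due to
Smolyanov and Uglanov \cite{SmUg73}, who showed that every Hilbert subspace of
the Wiener space has measure zero. A general obstruction was found by Steinwart.
It is the main theorem of \cite{St24}, numbered 3.2 there, and reads as follows.

\begin{theorem}\label{thm:steinwart}
Let $X=(X_t)_{t\in T}$ be a centered Gaussian process on a complete probability
space, and suppose that $\P(Y_\bullet\in H)>0$ for some version $Y$ of $X$ and
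some RKHS $H$ on $T$. Let $(T,\sB,\nu)$ be a measure space such that all
functions in $H_X$ are measurable, and let $b:T\to[0,\infty)$ be measurable with
$\int b^2\intd\nu<\infty$ and
\begin{align}\label{eq:envelope}
|f(t)|\le \|f\|_H\, b(t)\,,\qquad f\in H,\ t\in T.
\end{align}
Then the map $I_{X,\nu}:H_X\to L_2(\nu)$ that sends a function to its
$\nu$-equivalence class is well-defined and nuclear.
\end{theorem}

The proof in \cite{St24} has three steps. First, the Luki\'c--Beder theorem
shows that $H_X\to H$ is Hilbert--Schmidt. Second, $Y$ is replaced by a strongly
measurable version and $H$ by a separable space in which $H_X$ is dense, so that
the functions in $H$ become measurable. Third, $I_{X,\nu}$ is written as a
product $H_X\to H\to L_2(\nu)$ of two Hilbert--Schmidt operators. The second
step can be shortened by passing directly to the closure of $H_X$ in $H$. The
probabilistic work, however, is in the first step, which rests on the theory of
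random elements in possibly non-separable Hilbert spaces. For separable spaces,
Karvonen and S{\o}rensen \cite{KaSo26} have recently extended the
Luki\'c--Beder theorem to the Banach setting by means of Radon Gaussian measures
and $\gamma$-radonifying operators. We are not aware of an earlier proof of
Theorem \ref{thm:steinwart} that avoids a theorem of this type.

The goal of this paper is a proof that needs none of the three steps. In
particular, we never show that $H_X\subset H$. The idea is the following. At
finitely many points the process is distributed like $K^{1/2}\gamma$, where $K$
is a covariance matrix and $\gamma$ is a standard Gaussian vector. The
Cauchy--Schwarz inequality in $H$ bounds all linear functionals of a path
\emph{simultaneously}, so we may test the path against the random vector
$\gamma$ itself. This produces $\langle K^{1/2}\gamma,\gamma\rangle$, whose mean
$\tr K^{1/2}$ is the nuclear norm to be estimated. General measures then follow
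by approximating one finite-dimensional integral by sums.

The individual devices are classical. Pairing two Gaussian sums driven by the
same noise underlies trace duality for the $\ell$-norm in the local theory of
Banach spaces, see \cite[Chapter 3]{Pi89}. Bounding second moments from below on
an event of positive probability goes back to the work of Paley and Zygmund on
random series, see \cite{Ka85}. The approximation step is the easy part of the
Richter--Tchakaloff cubature theorem, see \cite{BaTe06}. We prove what we use of
each.

Section \ref{sec:prelims} fixes the notation. Section \ref{sec:results} states
the finite-dimensional inequality and a quantitative form of Theorem
\ref{thm:steinwart}. Sections \ref{sec:sobol} and \ref{sec:example} apply the
inequality to processes of Sobolev type and to the Wiener process. The proofs
are in Section \ref{sec:proofs}, and the entire proof of Theorem
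\ref{thm:steinwart} is Subsection \ref{subsec:main}.

\section{Preliminaries}\label{sec:prelims}

Throughout, $T$ is a non-empty set and $X=(X_t)_{t\in T}$ is a real, centered
Gaussian process on a probability space $(\Omega,\sA,\P)$, which need not be
complete. Its covariance function $k_X(t,t'):=\E X_tX_{t'}$ is the kernel of
$H_X$. A version of $X$ is a process $Y$ with $\P(Y_t=X_t)=1$ for all $t\in T$,
and $Y_\bullet(\omega)$ is the path $t\mapsto Y_t(\omega)$. For $A\subset\Omega$
we write $\P^*(A):=\inf\{\P(A'):A\subset A'\in\sA\}$ for the outer probability,
which is countably subadditive. The Euclidean norm is denoted by $|\cdot|$.

If $H$ is an RKHS on $T$ with kernel $k$, then
$f(t)=\langle f,k(\cdot,t)\rangle_H$ for $f\in H$, and
$\|k(\cdot,t)\|_H^2=k(t,t)$. A function $b:T\to[0,\infty)$ satisfying
\eqref{eq:envelope} is called an envelope for $H$. Choosing $f=k(\cdot,t)$ in
\eqref{eq:envelope} gives
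\begin{align}\label{eq:diag}
k(t,t)\le b^2(t)\,,\qquad t\in T.
\end{align}

We also recall some textbook facts on an operator $S$ between Hilbert spaces,
see e.g.~\cite[Chapter 11]{BiSo87}. If $\sum_i\|Sh_i\|^2$ is bounded uniformly
over all finite orthonormal systems $(h_i)$, then $S$ is Hilbert--Schmidt and
hence compact. The singular numbers $\sigma_1(S)\ge\sigma_2(S)\ge\dots$ of a
compact $S$ are the square roots of the non-zero eigenvalues of $S^*S$, or
equivalently of $SS^*$, followed by zeros if there are only finitely many. They
satisfy
\begin{align}\label{eq:maxmin}
\sigma_i(S)=\max_{\dim F=i}\ \min_{h\in F,\,\|h\|=1}\|Sh\|
\end{align}
for all $i$ up to the dimension of the domain. The operator is nuclear if
$\|S\|_1:=\sum_i\sigma_i(S)<\infty$. By \eqref{eq:maxmin}, restricting $S$ to a
closed subspace does not increase $\|S\|_1$.

\section{General Results}\label{sec:results}

For points $t_1,\dots,t_m\in T$ and weights $w_1,\dots,w_m\ge0$ we consider the
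sampling operator
\begin{align}\label{eq:sampling}
S:H_X\to\R^m\,,\qquad Sh:=\bigl(\sqrt{w_j}\,h(t_j)\bigr)_{j=1}^m\,.
\end{align}
Its adjoint is $S^*z=\sum_j z_j\sqrt{w_j}\,k_X(\cdot,t_j)$. Therefore
\begin{align}\label{eq:K}
K:=SS^*=\bigl(\sqrt{w_iw_j}\,k_X(t_i,t_j)\bigr)_{i,j=1}^m
\qquad\text{and}\qquad \|S\|_1=\tr K^{1/2}\,.
\end{align}
Our first result is the case of finitely supported measures. It involves no
$\sigma$-algebra on $T$.

\begin{proposition}\label{prop:finite}
Let $H$ be an RKHS on $T$ with kernel $k$ and let $Y$ be a version of $X$ with
$\P^*(Y_\bullet\in H)>0$. Then there is an $R>0$ with
\begin{align*}
p:=\P^*\bigl(Y_\bullet\in H\text{ and }\|Y_\bullet\|_H\le R\bigr)>0\,,
\end{align*}
and for $C:=8R/p^3$ every sampling operator \eqref{eq:sampling} satisfies
\begin{align}\label{eq:finite}
\|S\|_1\le C\,\Bigl(\sum_{j=1}^m w_j\,k(t_j,t_j)\Bigr)^{1/2}.
\end{align}
\end{proposition}

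Since $C$ depends neither on the points nor on the weights, the inequality
passes to arbitrary measures. This gives the following result, which contains
Theorem \ref{thm:steinwart}.

\begin{theorem}\label{thm:main}
Let $H$, $Y$, and $C$ be as in Proposition \ref{prop:finite}. Let $(T,\sB,\nu)$
be a measure space such that all functions in $H_X$ are measurable, and let $b$
be a measurable envelope for $H$ with $\int b^2\intd\nu<\infty$. Then
$I_{X,\nu}:H_X\to L_2(\nu)$ is well-defined and nuclear, and
\begin{align*}
\|I_{X,\nu}\|_1\le C\,\|b\|_{L_2(\nu)}\,.
\end{align*}
\end{theorem}

As in \cite{St24}, the space $H$ may be non-separable and may contain
non-measurable functions, $Y$ need not be jointly measurable, and $\nu$ need not
be $\sigma$-finite. None of this requires attention in the proof, because
neither a path nor a general element of $H$ is ever integrated against $\nu$.

If $H$ consists of bounded functions, then it has a constant envelope by the
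uniform boundedness principle, so the theorem applies to every finite measure.
This is \cite[Corollary 3.3]{St24}. Restricting $X$ and $H$ to a set
$\{b\le M\}$ then gives \cite[Corollary 3.4]{St24}.

\section{Results for Processes of Sobolev Type}\label{sec:sobol}

The principal application in \cite{St24} can be obtained directly from
Proposition \ref{prop:finite}. Write $\langle x\rangle:=(1+|x|^2)^{1/2}$. For
$s>d/2$, let $H^s(\R^d)$ be the Sobolev space with norm
$\|\langle\cdot\rangle^s\hat f\|_{L_2}$, viewed as an RKHS of bounded continuous
functions. For $T\subset\R^d$, let $H^s(T)$ be the space of restrictions to $T$
with the quotient norm. Following \cite{St24}, two RKHSs $H_1$ and $H_2$ on $T$
are called essentially equivalent if $H_1+F_1=H_2+F_2$ as sets for some
finite-dimensional spaces $F_1$ and $F_2$ of functions on $T$. Finally,
$\sL_\infty(T)$ denotes the bounded measurable functions on $T$.

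\begin{theorem}\label{thm:sobol}
Let $T$ be a bounded measurable subset of $\R^d$ that has an interior point, and
suppose that $H_X$ is essentially equivalent to $H^s(T)$, where $s>d/2$. Then
the following are equivalent:
\begin{enumerate}
\item $s>d$.
\item Some version of $X$ has all its paths in some RKHS $H$ on $T$.
\item $\P^*(Y_\bullet\in H)>0$ for some version $Y$ of $X$ and some RKHS $H$ on
$T$.
\end{enumerate}
If they hold and $d/2<r<s-d/2$, then in ii) one can take $H=H^r(T)+F$ with a
finite-dimensional $F\subset H_X$. This space is essentially equivalent to
$H^r(T)$, and it is contained in $\sL_\infty(T)$ whenever $H_X$ is.
\end{theorem}

This is \cite[Theorem 4.1]{St24}, with two differences. First, we do not assume
that the functions in $H_X$ are continuous. Second, the conclusion
$H\subset\sL_\infty(T)$ is stated in \cite{St24} without the proviso
$H_X\subset\sL_\infty(T)$. For compact $T$ the proviso follows from the
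continuity assumed there. In general it cannot be omitted: by \eqref{eq:finite}
with $m=1$, a bounded $k$ forces a bounded $k_X$, which fails for
$H_X=H^s((0,1))+\spann\{t\mapsto1/t\}$.

\section{A Concrete Example}\label{sec:example}

For the Wiener process the left-hand side of \eqref{eq:finite} can be computed.

\begin{example}
Let $X$ be the Wiener process on $[0,1]$, and take $t_j=j/m$ and $w_j=1/m$. Then
$K=m^{-2}(\min\{i,j\})_{i,j=1}^m$, and the well-known eigenvalues of this matrix
give
\begin{align*}
\tr K^{1/2}=\sum_{i=1}^m\Bigl(2m\sin\frac{(2i-1)\pi}{4m+2}\Bigr)^{-1}
\ge\frac1\pi\sum_{i=1}^m\frac1i\,.
\end{align*}
Hence \eqref{eq:finite} rules out every RKHS with bounded kernel. Since
$H_X=\{h\in H^1([0,1]):h(0)=0\}$, Theorem \ref{thm:sobol} with $s=d=1$ rules out
all other RKHSs as well. This recovers \cite[Example 5.1]{St24}, compare also
\cite{SmUg73}.
\end{example}

\section{Proofs}\label{sec:proofs}

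\subsection{Proofs of the General Results}\label{subsec:main}

\begin{proofof}{Proposition \ref{prop:finite}}
The sets $A_R:=\{Y_\bullet\in H,\ \|Y_\bullet\|_H\le R\}$, $R\in\N$, cover
$\{Y_\bullet\in H\}$, so $p=\P^*(A_R)>0$ for some $R$. Given points and weights,
we define
\begin{align*}
q(z)&:=\Bigl\|\sum_{j=1}^m z_j\sqrt{w_j}\,k(\cdot,t_j)\Bigr\|_H\,,\qquad z\in\R^m,\\
B&:=\bigl\{v\in\R^m:\langle v,z\rangle\le R\,q(z)\text{ for all }z\in\R^m\bigr\}\,.
\end{align*}
The set $B$ is closed. By the reproducing property and the Cauchy--Schwarz
inequality in $H$, the vector $V:=(\sqrt{w_j}\,Y_{t_j})_{j=1}^m$ lies in $B$ at
every point of $A_R$. Hence $\P(V\in B)\ge p$.

Now $V$ is centered Gaussian with the covariance matrix $K$ in \eqref{eq:K}. It
thus has the law of $K^{1/2}\gamma$, where $\gamma$ is a standard Gaussian
vector in $\R^m$. So the event $U:=\{K^{1/2}\gamma\in B\}$ has probability at
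least $p$, and the choice $z=\gamma$ in the definition of $B$ shows that
\begin{align}\label{eq:key}
\one_U\,\langle K^{1/2}\gamma,\gamma\rangle\le R\,q(\gamma)\,.
\end{align}

It remains to take expectations. Diagonalizing $K^{1/2}$ gives
$\langle K^{1/2}\gamma,\gamma\rangle=\sum_{i=1}^m\sigma_i(S)\,\xi_i^2$ with
standard normal $\xi_i$. Their density is at most $1/2$, so
$\P(|\xi_i|\le p/2)\le p/2$. The event $U\cap\{|\xi_i|>p/2\}$ therefore has
probability at least $p/2$, whence $\E(\one_U\xi_i^2)\ge p^3/8$. Consequently,
\eqref{eq:key} yields
\begin{align*}
\frac{p^3}{8}\,\|S\|_1\le R\,\E q(\gamma)\le R\,\bigl(\E q^2(\gamma)\bigr)^{1/2}
=R\,\Bigl(\sum_{j=1}^m w_j\,k(t_j,t_j)\Bigr)^{1/2},
\end{align*}
which is \eqref{eq:finite}.
\end{proofof}

\begin{proofof}{Theorem \ref{thm:main}}
Let $h_1,\dots,h_n\in H_X$ be orthonormal. Bessel's inequality, the case $m=1$
of \eqref{eq:finite}, and \eqref{eq:diag} give
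\begin{align*}
\sum_{i=1}^n h_i^2(t)\le k_X(t,t)\le C^2\,b^2(t)\,,\qquad t\in T.
\end{align*}
Integrating shows that $I_{X,\nu}$ is well-defined and Hilbert--Schmidt, hence
compact.

For a finite $n$ not exceeding the rank of $I_{X,\nu}$, we now choose the $h_i$
to be orthonormal eigenvectors of $I_{X,\nu}^*I_{X,\nu}$ for the eigenvalues
$\sigma_i^2$, where $\sigma_i:=\sigma_i(I_{X,\nu})$. The function
\begin{align*}
\Phi:T\to\R^{n\times n}\times\R\,,\qquad
\Phi(t):=\Bigl(\bigl(h_i(t)h_l(t)\bigr)_{i,l=1}^n\,,\ b^2(t)\Bigr)
\end{align*}
is integrable, and
$\int\Phi\intd\nu=\bigl(\diag(\sigma_1^2,\dots,\sigma_n^2),\|b\|_{L_2(\nu)}^2\bigr)$.

Let $\Gamma$ be the convex cone of all finite sums
$(G,\beta)=\sum_j w_j\Phi(t_j)$ with $t_j\in T$ and $w_j\ge0$. For such a sum
and the corresponding sampling operator $S$ we have
$G=(\langle Sh_i,Sh_l\rangle)_{i,l}$. Thus $G$ is positive semi-definite and
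$\tr G^{1/2}$ is the nuclear norm of the restriction of $S$ to
$\spann\{h_1,\dots,h_n\}$. By \eqref{eq:finite} and \eqref{eq:diag} we obtain
\begin{align}\label{eq:cone}
\tr G^{1/2}\le C\sqrt\beta
\end{align}
for all $(G,\beta)\in\Gamma$, and by continuity also on the closure
$\overline\Gamma$.

Finally, $\int\Phi\intd\nu\in\overline\Gamma$. Indeed, otherwise some linear
functional $\ell$ on $\R^{n\times n}\times\R$ would be non-negative on the
closed convex cone $\overline\Gamma$ and negative at $\int\Phi\intd\nu$, whereas
$\ell(\int\Phi\intd\nu)=\int\ell\circ\Phi\intd\nu\ge0$. At this point of
$\overline\Gamma$, inequality \eqref{eq:cone} reads
\begin{align*}
\sigma_1+\dots+\sigma_n\le C\,\|b\|_{L_2(\nu)}\,.
\end{align*}
As $n$ was arbitrary, the theorem follows.
\end{proofof}

\subsection{Proof of Theorem \ref{thm:sobol}}

We begin with a consequence of essential equivalence. The spaces $H_X$ and
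$H^s(T)$ embed continuously, with finite codimension, into the RKHS
$H_X+F_1=H^s(T)+F_2$. By the open mapping theorem, a bounded injection between
Banach spaces whose range has finite codimension is an isomorphism onto a closed
subspace. Hence
\begin{align*}
D:=H_X\cap H^s(T)
\end{align*}
is closed and of finite codimension in both spaces, and their norms are
equivalent on $D$. Let $\kappa$ be the codimension of $D$ in $H^s(T)$.

\begin{proofof}{Theorem \ref{thm:sobol}}
The implication \emph{ii)} $\Rightarrow$ \emph{iii)} is clear.

\emph{iii)} $\Rightarrow$ \emph{i).} Suppose that $s\le d$, and let $k$ be the
kernel of $H$. The sets $T_M:=\{t\in T:k(t,t)\le M\}$, $M\in\N$, cover a
non-empty open set. By Baire's theorem the closure of some $T_M$ contains a
cube. Translations and dilations change Sobolev norms only to equivalent ones,
so we may assume that this cube is $[0,1]^d$. For $L\in\N$, divide it into
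$m:=2^{(L+2)d}$ congruent subcubes, pick a point $t_j\in T_M$ in the interior of
each, and put $w_j:=1/m$. Proposition \ref{prop:finite} gives
\begin{align}\label{eq:upper}
\|S\|_1\le C\sqrt M\,.
\end{align}

For a lower bound, fix $\varphi\in C_c^\infty((0,1)^d)$ with $\varphi=1$ on
$[1/4,3/4]^d$. For $1\le l\le L$, $n:=2^{ld}$, and $c\in\R^n$ let
\begin{align*}
f_c(x):=\sum_{z\in\{0,\dots,2^l-1\}^d}c_z\,\varphi(2^lx-z)\,.
\end{align*}
The summands have disjoint supports, so for derivatives of order at most $d$ we
have
$\|\partial^\alpha f_c\|_{L_2}^2\le n\,|c|^2\,\|\partial^\alpha\varphi\|_{L_2}^2$.
Since $s\le d$, the $H^s(T)$-norm of $f_c|_T$ is therefore at most a constant
times $\sqrt n\,|c|$. On the other hand, $f_c=c_z$ on the cube
$2^{-l}(z+[1/4,3/4]^d)$, which contains $2^{-d}m/n$ of the points $t_j$. Thus
\begin{align*}
\frac1m\sum_{j=1}^m f_c^2(t_j)\ge\frac{|c|^2}{2^d\,n}\,.
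\end{align*}
It follows that the functions $f_c|_T$ belonging to $D$ form a subspace of $H_X$
of dimension at least $n-\kappa$ on which $|Sf|\ge a\,n^{-1}\|f\|_{H_X}$, where
$a>0$ is independent of $l$ and $L$. By \eqref{eq:maxmin} we get
$\sigma_i(S)\ge a/n$ for $i\le n-\kappa$, and hence
\begin{align*}
\sum_{n/2<i\le n}\sigma_i(S)\ge\frac a4\qquad\text{whenever }n\ge4\kappa\,.
\end{align*}
These ranges of indices are disjoint for different $l$. So $\|S\|_1\to\infty$ as
$L\to\infty$, which contradicts \eqref{eq:upper}.

\emph{i)} $\Rightarrow$ \emph{ii).} This direction is standard. Let
$d/2<r<s-d/2$ and choose $\chi\in C_c^\infty(\R^d)$ with $\chi=1$ on $T$. Under
the Fourier transform, multiplication by $\chi$ from $H^s(\R^d)$ to $H^r(\R^d)$
becomes a multiple of the integral operator on $L_2(\R^d)$ with kernel
$\langle x\rangle^r\hat\chi(x-y)\langle y\rangle^{-s}$. This kernel is square
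integrable, because
$\langle x\rangle\le\sqrt2\,\langle x-y\rangle\langle y\rangle$ and $2(s-r)>d$.
The multiplication is thus Hilbert--Schmidt. Composing it with the minimal-norm
extension from $T$ and the restriction to $T$ shows that the embedding
$H^s(T)\to H^r(T)$ is Hilbert--Schmidt as well.

Let $F$ be the orthogonal complement of $D$ in $H_X$ and let $H$ be the RKHS
$H^r(T)+F$. The embedding $H_X\to H$ is Hilbert--Schmidt on $D$ and on the
finite-dimensional space $F$. An orthonormal basis $(h_i)$ of $H_X$ therefore
satisfies $\sum_i\|h_i\|_H^2<\infty$, and in particular it is countable. The
isometry $H_X\to L_2(\P)$ determined by $k_X(\cdot,t)\mapsto X_t$ maps $(h_i)$
to an orthonormal system $(\xi_i)$ with $X_t=\sum_i\xi_i\,h_i(t)$ in $L_2(\P)$.
The series $\sum_i\xi_ih_i$ has orthogonal terms in $L_2(\P;H)$, so it converges
there to some $Z:\Omega\to H$. Since point evaluations are continuous on $H$,
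the process $Y_t(\omega):=Z(\omega)(t)$ is a version of $X$, and all its paths
lie in $H$. The last assertions follow from $\dim F<\infty$, $F\subset H_X$, and
$H^r(T)\subset\sL_\infty(T)$.
\end{proofof}

\end{document}
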